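# The Exact Control-Limit Decision in One-Attribute Match Processes With Optional Assignment Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ candidates with distinct attributes who face $M$ independent, identically distributed offers. A match earns $R$, a mismatch earns $r\le R$, and candidates may be left unassigned. David and Yechiali showed that a mismatch should be assigned when the smallest attribute frequency lies below a control limit. They found this limit for $M>N$ and for $M\le 3$. We prove that the same decision is PSPACE-complete for $M=N$, and for every fixed value of $N-M\ge0$. This holds for each fixed rational discount factor in $(0,1]$, with rewards and frequencies given in binary. Their formulas therefore have no efficiently computable extension to the remaining cases unless P = PSPACE. The result concerns exact optimality, and the hard instances use exponentially small frequencies and an exponentially large ratio $R/r$.

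---

In a one-attribute sequential assignment match process (SAMP), $N$ candidates wait for $M$ offers that come one at a time. Each offer carries a random attribute and must be assigned or rejected at once. An assignment earns $R$ if offer and candidate have the same attribute, and $r\le R$ otherwise. Rewards are discounted by a factor $\alpha$ per period.

David and Yechiali (1995) (DY) studied this model with organ transplants in mind. For candidates with distinct attributes they reduced it to one question: should an offer that matches nobody be rejected, or given to the candidate with the smallest frequency $f_1$? If $M>N$, one compares $f_1$ with the constant $(1-\alpha)r/(\alpha(R-r))$. If $M\le N$ and candidates may be left unassigned, one again compares $f_1$ with a control limit $\varphi$, which may now depend on the other candidates. DY calculate $\varphi$ for $M=2$ and $M=3$, and close by noting that the work grows with $M$. David (1995) carried the model to renewal arrivals and general discount functions.

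The present work shows that the obstacle is inherent. With $N+1$ offers the decision takes one comparison. With $N$ offers it is as hard as evaluating a quantified Boolean formula.

PSPACE-hardness of stochastic optimization goes back to Papadimitriou (1985). For online matching with differently distributed arrivals in a fixed order, Papadimitriou et al. (2021) proved that even approximation within some constant factor is PSPACE-hard. Braverman et al. (2025) extended this to unweighted graphs. The closest work is that of Teng and Yang (2026). They prove APX-hardness for identically distributed arrivals on general bipartite graphs, and #P-hardness of the optimal policy for a single item whose offers have different distributions and come in random order. All of these reductions write the instance into a compatibility graph or into differences between the offers. A SAMP has neither, since its only data are $R$, $r$, $\alpha$ and a list of frequencies. Unlike the approximation results, ours applies to exact decisions only.

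We borrow several devices. Constraints are stored in the digits of large integers, as in Karp (1972), and a recursive claim is checked by guessing intermediate values, as in Savitch (1970). A product of nearly equal factors is used to imitate a sum, as in Teng and Yang. Our intermediate problem is a weighted relative of the urn of Shepp (1969).

Section 1 derives a recursion for the gain from assigning a mismatch and states the main theorem. Section 2 proves that an urn problem is PSPACE-hard, and Section 3 realizes that problem as a SAMP. Section 4 discusses consequences and limits, and ends with a summary table.

## 1. THE CASE $M\le N$ WITH DISCOUNTING

Throughout, the candidates are distinct and need not be assigned, $R\ge r\ge0$, and $0<\alpha\le1$. An offer matches candidate $i$ with probability $f_i>0$. For a set $S$ of candidates let $F(S)=\sum_{i\in S}f_i$, and let $V_m(S)$ be the maximal expected discounted reward from $m$ offers. We write $S\pm i$ for adding or removing $i$, and $x^\pm=\max\{\pm x,0\}$.

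DY state the following lemma for this regime without a separate proof, so we include one.

**Lemma 1.** *It is optimal to assign every match. A mismatch, if assigned, is best given to a candidate of smallest frequency.*

**Proof.** A policy for $S$ can be imitated on $S-i$ by rejecting the offer meant for $i$. Hence $0\le V_m(S)-V_m(S-i)\le R$. Letting one candidate take the offer meant for another gives $|V_m(S-i)-V_m(S-k)|\le R-r$. These bounds prove the first statement.

For the second we show by induction on $m$ that $V_m(S+k)\ge V_m(S+i)$ whenever $i,k\notin S$ and $f_k\ge f_i$. By the induction hypothesis, $S+k$ does at least as well as $S+i$ when the first offer matches a member of $S$. Its value given a first mismatch is also at least the corresponding value $v$ for $S+i$. The difference is therefore at least $(f_k-f_i)(R+\alpha V_{m-1}(S)-v)$, which is nonnegative by the first statement. ∎

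Let $s$ be a rarest member of $S$ and put $S'=S-s$. The *gain* from assigning a mismatch rather than rejecting it, with $m$ further offers to come, is
$$x_m(S)=r+\alpha V_m(S')-\alpha V_m(S).$$
Thus $x_0(S)=r$. Set $x_m(\emptyset)=0$, and define the *cost* of candidate $s$ by
$$c(s)=\alpha\big(f_sR+(1-f_s)r\big)-r .$$

**Lemma 2.** *For nonempty $S$,*
$$x_{m+1}(S)=-c(s)+\alpha\Big[\sum_{i\in S'}f_i\,x_m(S-i)+(1-F(S'))\,x_m(S')^+-(1-F(S))\,x_m(S)^-\Big].\tag{1}$$
*Moreover,*
$$-m\,c(s)^+\le x_m(S)\le r,\qquad x_{m+1}(S)\le r-c(s).\tag{2}$$

**Proof.** By Lemma 1,
$$V_{m+1}(S)=\sum_{i\in S}f_i\big(R+\alpha V_m(S-i)\big)+(1-F(S))\big(r+\alpha V_m(S')+x_m(S)^-\big),$$
$$V_{m+1}(S')=\sum_{i\in S'}f_i\big(R+\alpha V_m(S'-i)\big)+(1-F(S'))\big(\alpha V_m(S')+x_m(S')^+\big).$$
Subtracting gives (1), because $s$ is still a rarest member of $S-i$ for $i\in S'$. The lower bound in (2) follows from (1) by induction. The bound $x_m\le r$ holds since $V_m(S)\ge V_m(S')$, and inserting it in (1) gives the last bound. ∎

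**Theorem 1.** *Fix a rational $\alpha\in(0,1]$ and an integer $\delta\ge0$. The following problem is PSPACE-complete under polynomial-time many-one reductions. The input consists of rational rewards $R\ge r\ge 0$ and the rational frequencies, with sum less than 1, of $N>\delta$ distinct candidates, all in binary. Candidates may be left unassigned. There are $M=N-\delta$ offers, and the first is a mismatch. Is assigning it strictly better than rejecting it?*

*In the instances produced by the reduction the two decisions are never tied.*

The proof occupies the next two sections.

## 2. AN URN PROBLEM

An urn $U$ holds $n$ balls with integer weights. Let $w(A)$ be the total weight of $A\subseteq U$. The balls are drawn in uniformly random order. Given integers $0=k_0<k_1<\dots<k_L\le n$, let $A_j$ be the set of the first $k_j$ balls. Sets of size $k_j$ are said to be at *level* $j$. Given coefficients $\rho_{jl}\ge0$ and thresholds $b_j$, define for sets $A$ at level $j$
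$$u_j(A)=w(A)-b_j+\sum_{l=j+1}^{L}\rho_{jl}\,E\big[u_l(A_l)^+\mid A_j=A\big].\tag{3}$$
We require, with $\eta=10^{-6}$,
$$\rho_{j,j+1}>0,\qquad \sum_{l>j}\rho_{jl}\le\eta\qquad(0\le j<L).\tag{4}$$

Deciding whether a closed quantified Boolean formula in prenex form is true is PSPACE-complete (Stockmeyer and Meyer 1973).

**Theorem 2.** *From such a formula $\psi$ one can construct in polynomial time weighted balls and integers $k_0,\dots,k_L$ with the following property. Add any number of balls of weight zero, making $n$ in all, and take any rational $\rho_{jl}\ge0$ satisfying (4). Then one can compute rational thresholds such that $u_0(\emptyset)>0$ if $\psi$ is true and $u_0(\emptyset)<0$ if $\psi$ is false. The time needed is polynomial in $n$ and the lengths of $\psi$ and $\rho$.*

There are two difficulties. The balls cannot be made to come in a chosen order, and (3) links each level to all later ones. We do not try to make the unwanted terms small. Instead we make them exactly equal for all the sets of interest, so that $b_j$ can cancel them.

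### 2.1. Lists of Claims

A *claim* is a pair $(\chi,\tau)$ of a closed prenex formula and a truth value. It is *correct* if $\chi$ has value $\tau$.

If $\chi$ begins with a quantifier, let $\chi^0$ and $\chi^1$ result from setting its first variable to 0 and 1. Let $\chi^2$ be the constant 1 if the quantifier is existential, and 0 otherwise. If $\chi$ has no quantifier, let all three equal $\chi$. In each case the value of $\chi$ is the majority of the values of $\chi^0,\chi^1,\chi^2$.

Let $\psi$ have $q\ge1$ quantifiers. List 0 consists of four copies of $(\psi,1)$. Round $j=1,\dots,q$ uses five bits. Two of them select a claim $(\chi,\tau)$ from list $j-1$. The other three, $\tau_0,\tau_1,\tau_2$, determine list $j$:
$$(\chi^0,\tau_0),\quad(\chi^1,\tau_1),\quad(\chi^2,\tau_2),\quad(\operatorname{maj}(\tau_0,\tau_1,\tau_2),\tau).$$
Let $Z_j$ be the number of correct claims in list $j$.

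Fix the first $j$ rounds and let the later bits be independent and uniform. Each claim of list $j+1$ is correct with probability $1/2$. All four are correct exactly when the selected claim is correct and $\tau_0,\tau_1,\tau_2$ are the true values. Hence, for $j<l\le q$,
$$E[Z_l]=2,\qquad E\big[(Z_l-3)^+\big]=\begin{cases}Z_j/32,& l=j+1,\\ 1/16,& l\ge j+2.\end{cases}\tag{5}$$

Encode each bit as the product of two signs of its own. The first $j$ rounds then use signs $\sigma_1,\dots,\sigma_{p_j}\in\{\pm1\}$, where $p_j=10j$. Because of this doubling, *(5) remains true if the later signs are independent and all but at most one of them are uniform.*

List $q$ has no quantifiers, so we can build a circuit of polynomial size that computes $Z_q$ from the signs. We put it in the following form.

- Its *nodes* are the inputs and the gates. Each wire joins one sender to one receiver and carries $\pm1$.
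- Each input has a single wire, which enters an identity gate of its own, called its *reader*.
- Each gate has at most two incoming and two outgoing wires.
- The final gate is an exception. It has four incoming wires, and its *output wire* has no receiver and carries $Z_q\in\{0,\dots,4\}$.

Order the nodes as input 1, reader 1, input 2, reader 2, and so on, followed by the other gates in topological order, with the final gate last.

### 2.2. The Balls

Let $T=\{1,2,-3\}$. The only three-element subsets of $\{\pm1,\pm2,\pm3\}$ with sum zero are $T$ and $-T$. Each node gets a *group* of balls, and each ball has a *code* on each wire of its node.

The group $G_i$ of input $i$ has six balls, labeled $\pm1,\pm2,\pm3$. The code of a ball is its label.

A ball of a gate has a coordinate $g\in\{-3,\dots,3\}$ for each incoming wire and a coordinate $e\in T$ for each outgoing wire. The group contains one ball for every choice of coordinates. The ball reads an incoming wire as $+1$ if $g\in T$ and as $-1$ otherwise, and applies the gate to these readings. Its code on an incoming wire is $-g$. Its code on an outgoing wire is $ve$, where $v$ is the value it computes for that wire. No group has more than $7^4\cdot3$ balls.

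There is a *count digit* for each node and a *wire digit* for each wire. Go through the nodes in order, listing for each its count digit and then the digits of its incoming wires. Put the output wire last, and number the digits $1,\dots,D$. Digits $3i-2$, $3i-1$, $3i$ then belong to input $i$, its reader, and the wire between them. Every wire digit comes after the count digits of its endpoints.

For a set $A$, let $w_d(A)$ be the number of its balls in the relevant group if $d$ is a count digit, and the sum of their codes on the relevant wire otherwise. The added balls of weight zero form one more group, which has no digit. In each digit the absolute contributions of all balls sum to at most $K=10^5$. With $B=10^6$, define the weights by
$$w(A)=\sum_{d=1}^D B^{D-d}w_d(A).$$

Put $L=q+1$ and give each node's group a *target* at each level. At level $j\le q$ the target is 3 for $G_1,\dots,G_{p_j}$ and 0 for the others. At level $L$ it is 5 for each input and 1 for each gate. Let $k_j$ be the sum of the targets at level $j$.

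The *digits of a set* $A$ at a given level are the numbers $X_d(A)=w_d(A)-(\text{target})$, where wire digits have target 0. Choose $b_L$ so that
$$u_L(A)=\sum_d B^{D-d}X_d(A).$$
Since $|X_d|\le K$, such a sum has the sign of its first nonzero digit.

### 2.3. Regular, High and Low Sets

Let $j\le q$. A set at level $j$ is *regular* if it consists of a triple $\sigma_iT$ from each $G_i$ with $i\le p_j$. It then specifies the first $j$ rounds, and hence $Z_j$. All its digits vanish, so all regular sets at one level have the same weight. The signs $\sigma_i$ act only through the balls left in the urn.

If the first $3p_j$ digits of a set at level $j$ vanish, the set is regular. We call any other set *high* or *low* according as its first nonzero digit is positive or negative.

**Lemma 3.** *Let $j<l\le q$. Every superset at level $l$ of a high set at level $j$ is high.*

**Proof.** Let $d\le3p_j$ be the first nonzero digit of the smaller set. The targets up to $d$ are the same at both levels. If no new ball belongs to a group whose count digit is at most $d$, digits $1,\dots,d$ do not change. Otherwise take the first count digit that changes. It becomes positive, and all earlier digits remain zero. ∎

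**Lemma 4.** *Let $j\le q$ and let the thresholds be arbitrary. For each high set $A$ at level $j$ there is a regular set $A^\circ$ with $u_j(A)>u_j(A^\circ)+3$. For each low set there is one with $u_j(A)<u_j(A^\circ)-3$.*

**Proof.** Let $d\in\{3i-2,3i-1,3i\}$ be the first nonzero digit of $A$. Choose a regular $A^\circ$ that agrees with $A$ on $G_1,\dots,G_{i-1}$. The two sets have the same size, and equally many balls in each group whose count digit precedes $d$. So some permutation $\pi$ of $U$ maps $A$ to $A^\circ$, preserves each of these groups, and fixes every ball of the first $i-1$ inputs and readers.

This permutation preserves $w_1,\dots,w_{d-1}$. Hence $|w(Y)-w(\pi Y)|\le\Delta:=2KB^{D-d}$ for every set $Y$. It also maps a uniform superset of $Y$ to a uniform superset of $\pi Y$. Backward induction in (3) therefore gives $|u_l(Y)-u_l(\pi Y)|\le2\Delta$ at every level.

It follows that $u_j(A)-u_j(A^\circ)$ differs from $w(A)-w(A^\circ)$ by at most $2\eta\Delta=0.4B^{D-d}$. But
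$$w(A)-w(A^\circ)=\sum_{d'\ge d}B^{D-d'}X_{d'}(A)$$
has the sign of $X_d(A)$ and absolute value at least $0.8B^{D-d}$. Since $d<D$, the margin is at least $0.4B>3$. ∎

### 2.4. The Last Level

Fix $j\le q$ and condition on $A_j=A$, where $A$ is regular. The remaining draws are determined by their *pattern*, that is, the sequence of groups they come from, and by the order of the remaining balls within each group. These orders are uniform, and independent of each other and of the pattern.

Let $\mathcal F$ consist of the pattern and the orders within the groups $G_i$ with $i>p_j$. The law of $\mathcal F$ does not depend on $A$. For $i>p_j$, let $a_i$ be the sum of the first five labels of $G_i$. This is minus the last label, so we may define $\sigma_i$ by $a_i\in\sigma_iT$. Together with the signs of $A$, these determine $Z_q$.

Let $I$ indicate that all count digits of $A_L$ vanish, and let $W$ be the number of wires that have a receiver.

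**Lemma 5.** *There is a function $\Phi$ of $\mathcal F$, the same for all regular $A$ at level $j$, such that*
$$E\big[u_L(A_L)^+\mid\mathcal F\big]=\Phi+7^{-W}I\,Z_q .$$

**Proof.** Write $X_d=X_d(A_L)$. Splitting by the first nonzero digit gives
$$u_L(A_L)^+=\sum_{d}\mathbf 1\{X_1=\dots=X_{d-1}=0\}\Big(B^{D-d}X_d^++\mathbf 1\{X_d>0\}\sum_{d'>d}B^{D-d'}X_{d'}\Big).\tag{6}$$
Put $\mu_D=0$, and for $d<D$ define the following functions of $\mathcal F$.

| Digit $d$ | $z_d$ | $\hat z_d$ | $\hat\mu_d$ | $\mu_d$ |
|---|---|---|---|---|
| Count digit | $\mathbf 1\{X_d=0\}$ | $\mathbf 1\{X_d>0\}$ | $X_d^+$ | $X_d$ |
| Wire of input $i>p_j$ | $1/7$ | $(a_i+3)/7$ | $(a_i+3)(a_i+4)/14$ | sum of the labels in $A_L\cap G_i$ |
| Any other wire | $1/7$ | $3/7$ | $25/21$ | $0$ |

*Step 1. Given $\mathcal F$ and all the other digits, $X_d$ has mean $\mu_d$.*

This is clear for count digits. For a wire digit, let $\theta$ be the permutation of $\{-3,\dots,3\}$ with cycles $(1,2,-3)$, $(-1,-2,3)$ and $(0)$. At each endpoint that is a gate, apply $\theta$ to this wire's coordinate in every ball. If the sender is an input $i\le p_j$, apply $\theta$ to its three remaining labels as well.

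This permutes the undrawn balls within groups and preserves the conditional law given $\mathcal F$. It changes no reading, since $\theta T=T$, and so it changes no other digit. As $g+\theta g+\theta^2g=0$ for all $g$, the affected codes have conditional mean zero. What remains is $\mu_d$.

*Step 2. Let $d<D$. Given $\mathcal F$ and $X_1=\dots=X_{d-1}=0$, the digit $X_d$ is zero with probability $z_d$ and positive with probability $\hat z_d$, and $X_d^+$ has mean $\hat\mu_d$.*

Again only wire digits need proof. The earlier count digits vanish, so each gate met so far contributes one ball, whose coordinates are independent and uniform given $\mathcal F$. Each input met so far contributes five balls. Thus $X_d=a-g$, where $a$ is the sender's total code and $g$ is the receiver's coordinate.

Condition also on the codes of all earlier wires. Then $g$ is uniform and independent of $a$, so for given $a$ the three quantities are
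$$\tfrac17,\qquad \tfrac{a+3}{7},\qquad \tfrac{(a+3)(a+4)}{14}.$$
If the sender is an input $i>p_j$, then $a=a_i$. If it is an input $i\le p_j$, then $a$ is uniform on $\sigma_iT$. If it is a gate, then $a=ve$, where $v=\pm1$ is determined by earlier wires and $e$ is uniform on $T$. Averaging over $T$ or over $-T$ gives $1/7$, $3/7$ and $25/21$ in both cases.

*Step 3.* By Step 2, all digits before $D$ vanish with conditional probability $7^{-W}I$. In that event each coordinate $g$ equals the sender's code, so every gate reads the true values of its wires. Then $X_D=Z_qe$ with $e$ uniform on $T$, and $E[e^+]=1$. Taking expectations in (6) proves the lemma, with
$$\Phi=\sum_{d<D}z_1\cdots z_{d-1}\Big(B^{D-d}\hat\mu_d+\hat z_d\sum_{d'>d}B^{D-d'}\mu_{d'}\Big).\tag{7}$$
∎

### 2.5. Proof of Theorem 2

We choose $b_q,\dots,b_0$ in turn so that, for suitable constants $\gamma_j\in(0,1]$, $\lambda_j$, $\kappa_j$, $\nu_j$:

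(a) $u_j(A)=\gamma_j(Z_j-3)$ on regular sets;

(b) $u_j$ is positive on high sets and negative on low sets;

(c) $u_j(A)=\lambda_jw(A)+\kappa_j+\nu_jE[u_L(A_L)^+\mid A_j=A]$ on high sets.

The empty set is regular, and $Z_0$ is 4 or 0 according as $\psi$ is true or false. So (a) at level 0 gives the required sign.

Assume (a)–(c) at the levels $l$ with $j<l\le q$. At level $j$, statement (b) will follow from (a) and Lemma 4. Statement (c) follows from (3), Lemma 3, the induction hypothesis, and
$$E[w(A_l)\mid A_j=A]=w(A)+\frac{k_l-k_j}{n-k_j}\big(w(U)-w(A)\big).$$
To prove (a), condition on $A_j=A$ with $A$ regular. Call a quantity *constant* if it is the same for all such $A$. Low sets contribute nothing to the sum in (3), which leaves three kinds of terms.

*Regular sets at a level $l\le q$.* The set $A_l$ is regular with probability
$$P_{jl}=2^{p_l-p_j}\Big/\binom{n-k_j}{k_l-k_j},$$
and its new signs are then uniform. By (5) the contribution is $\rho_{j,j+1}P_{j,j+1}\gamma_{j+1}Z_j/32$ for $l=j+1$, and constant for $l\ge j+2$.

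*High sets at a level $l\le q$.* Let $H_l$ indicate that $A_l$ is high. Read the first $3p_l$ digits of $A_l$, stopping at the first nonzero one. The count digits are determined by the pattern. If digit $3i$ is reached, then $A_l$ has three balls of $G_i$ and none of its reader. That digit is therefore 0 for $i\le p_j$, and is the sum of the first three labels of $G_i$ for $i>p_j$. Thus $H_l$ is a function of $\mathcal F$ that does not depend on $A$.

The same is true of $E[w(A_l)\mid\mathcal F]$, because the labels left in each $G_i$ with $i\le p_j$ have mean zero. By (c) and Lemma 5,
$$E[H_lu_l(A_l)]=\lambda_lE[H_lw(A_l)]+\kappa_lE[H_l]+\nu_lE[H_l\Phi]+\nu_l7^{-W}E[H_lIZ_q],$$
and the first three terms are constant.

For the last term, fix the pattern and split the event $H_l=1$ by the position of the first nonzero digit. Each part imposes separate conditions on the groups $G_i$ with $i>p_j$. In some of them the first three labels must sum to zero, and in at most one they must have a positive sum. The zero-sum condition is preserved by negating all labels, which reverses $\sigma_i$. So on each part the later signs are independent and at most one is not uniform. By the remark after (5), $E[H_lIZ_q]=2E[H_lI]$, which is constant.

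*Level $L$.* The indicator $I$ depends only on the pattern. By Lemma 5 and (5), the contribution is constant if $j<q$. If $j=q$, it is a constant plus $\rho_{qL}7^{-W}E[I]\,Z_q$. Here $E[I]>0$, since no target decreases from level $q$ to level $L$.

Altogether $u_j(A)=\beta_j-b_j+\gamma_jZ_j$, where $\beta_j$ is constant and
$$\gamma_q=\rho_{qL}7^{-W}E[I],\qquad \gamma_j=\rho_{j,j+1}P_{j,j+1}\gamma_{j+1}/32\quad(j<q).$$
Taking $b_j=\beta_j+3\gamma_j$ gives (a).

*Computing the thresholds.* We need the expectations of $I$, $\Phi$, $H_l$, $H_lI$, $H_l\Phi$ and $H_lw(A_l)$ for one regular set $A$. For the first two, take $l=j$ below. By (7) and the description of $H_l$, each variable is an explicit sum of polynomially many products with one factor per group. The factor of a group $G$ depends only on the order within $G$ and on the numbers $h,h'$ of its balls in $A_l\setminus A$ and $A_L\setminus A_l$.

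Let $\omega_G(h,h')$ be the average of this factor over orders. It is 1 for the added balls, and can be found by enumeration for the other groups, which have bounded size. With $n_G=|G\setminus A|$, the expectation of the product is the coefficient of $\zeta^{k_l-k_j}\zeta'^{\,k_L-k_l}$ in
$$\prod_G\ \sum_{h,h'}\binom{n_G}{h}\binom{n_G-h}{h'}\omega_G(h,h')\,\zeta^h\zeta'^{\,h'},$$
divided by $\binom{n-k_j}{k_l-k_j}\binom{n-k_l}{k_L-k_l}$. This takes polynomial time. The numbers $\gamma_j,\lambda_j,\nu_j,b_j,\kappa_j$ then solve a triangular linear system whose coefficients have polynomial length, so they too can be computed in polynomial time. ∎

## 3. FROM THE URN TO THE MATCH PROCESS

Each ball will become a candidate who is drawn by being matched. A few much rarer candidates will take the mismatches and so mark the levels.

### 3.1. The Instance

Take the balls and levels of Theorem 2. Add balls of weight zero until
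$$n\ge k_L+2L(k_L+1)/\eta .$$
Consider lattice points $(k,j)$ with $0\le k\le n$ and $0\le j\le L$, and paths whose steps increase one coordinate by 1. Call $(k,j)$ *ahead* if $k>k_j$ and *behind* if $k<k_j$. The point $(k_j,j)$ is *checkpoint* $j$.

For $k\ge k_j$, let $C(k,j)$ count the paths from $(k,j)$ to $(n,L)$ whose points after the first are all ahead. Note that $C(k,j)\ge1$. For $l>j$, let $C(k,j;l)$ count the paths from $(k,j)$ to checkpoint $l$ whose intermediate points are all ahead. These numbers are computed by dynamic programming. Put
$$C_j=C(k_j,j),\qquad \rho_{jl}=C(k_j,j;l)\,C_l/C_j .$$

We verify (4). Clearly $\rho_{j,j+1}>0$. A uniformly random path from checkpoint $j$ to $(n,L)$ is counted in $C_j$ if its first $k_L+1$ steps all increase $k$. This fails with probability at most $(k_L+1)L/(n-k_L)\le\eta/2$. The sum $\sum_lC(k_j,j;l)C_l$ counts distinct paths, none of which is counted in $C_j$. Hence $\sum_l\rho_{jl}\le(\eta/2)/(1-\eta/2)\le\eta$.

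Let $b_0,\dots,b_L$ be the thresholds that Theorem 2 provides for these coefficients. For a small $t>0$, to be fixed later, set
$$r=1,\qquad R=1+t^{-(2n+2)},\qquad m(k,j)=n-k+L+1-j .$$
Each ball $i\in U$ is a candidate of frequency
$$f_i=t^2\big(1-t\,w(i)\big).$$
There are also *clock* candidates $s_0,\dots,s_{L+1+\delta}$. Candidate $s_j$ has frequency $(c_j+1-\alpha)t^{2n+2}/\alpha$, so that its cost is $c_j$. We take $c_j=2$ for $j>L$, and
$$c_j=\alpha^{m(k_j,j)}\,(n-k_j)!\;t^{2(n-k_j)}\,C_j\,\big(1+t(b_j-w(U))\big)\qquad(0\le j\le L).$$

All attributes are distinct. There are $M=n+L+2$ offers, so $N=M+\delta$. For small $t$ the frequencies are positive and sum to less than 1. Also $0<c_0<\dots<c_{L+1}$, and every clock is rarer than every ball.

### 3.2. The Gain for Small $t$

In this subsection the instance is fixed apart from $t$, and $t\to0$. For $A\subseteq U$ and $0\le j\le L+1$, let $S(A,j)$ consist of the balls outside $A$ and the clocks from $s_j$ on. With $k=|A|$ and $m=m(k,j)$, define the normalized gain
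$$y(A,j)=\frac{x_m(S(A,j))}{\alpha^m\,(n-k)!\,\prod_{i\in U\setminus A}f_i}.\tag{8}$$

**Lemma 6.** *If $j\le L$ and $|A|=k_j$, then $y(A,j)=t\,C_j\,u_j(A)+O(t^2)$.*

**Proof.** At $j=L+1$ we have $y(U,L+1)=1$. For $A\ne U$ we have $y(A,L+1)<0$ by (2), since $c_{L+1}=2$.

For $j\le L$, divide (1) by the denominator in (8). This gives
$$y(A,j)=-\tilde c+\frac1{n-k}\sum_{i\in U\setminus A}y(A+i,j)+\big(1-O(t^2)\big)\,y(A,j+1)^+-\varepsilon+O(t^2).\tag{9}$$
The average is omitted if $A=U$. Here $\tilde c>0$ comes from $c_j$, and $\varepsilon\ge0$ comes from $x_{m-1}(S(A,j))^-$. The final error accounts for matches with later clocks: their frequencies are $O(t^{2n+2})$, and the gains involved are bounded by (2).

The term $\tilde c$ has exact order $t^{2(k-k_j)}$. At a checkpoint,
$$\tilde c=C_j\,\frac{1+t(b_j-w(U))}{\prod_{i\in U\setminus A}(1-tw(i))}=C_j-t\,C_j\big(w(A)-b_j\big)+O(t^2).\tag{10}$$

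*Points behind.* Induction on $m$ in (9) shows that every $y(A,j)$ is bounded above. If $k<k_j$, then $\tilde c\to\infty$, so $y(A,j)<0$ for small $t$.

*The term $\varepsilon$ vanishes when $k\ge k_j$.* Let $S$ be a set whose rarest member $s$ has positive cost. By (1) and (2), for each $i\in S'$,
$$x_{h+1}(S)\ge\alpha f_i\,x_h(S-i)-(h+1)c(s),\tag{11}$$
$$x_{h+1}(S)\ge\alpha(1-F(S'))\,x_h(S')-(h+1)c(s).\tag{12}$$
We apply these to $x_{m-1}(S(A,j))$, using $F=O(t^2)$ and $c_0,\dots,c_L=O(t^2)$.

If $k=n$, then $m-1=L-j$. That many applications of (12) give the lower bound $\alpha^{L-j}-O(t^2)>0$.

If $k<n$, apply (11) to remove $n-k-1$ balls, and then (12) to remove $s_j,\dots,s_L$. This takes exactly $m-1$ steps and gives
$$x_{m-1}(S(A,j))\ge\big(\alpha^{m-1}-O(t)\big)\,t^{2(n-k-1)}-O\big(t^{2(n-k_j)}\big).$$
The right side is positive for small $t$ because $k\ge k_j$. So $\varepsilon=0$ in both cases.

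*Points ahead and checkpoints.* For $k\ge k_j$ put
$$Y(A,j)=\sum_{l>j,\ k_l\ge k}C(k,j;l)\,C_l\,E\big[u_l(A_l)^+\mid\text{the first }k\text{ balls form }A\big].$$
We prove by induction on $m$ the lemma together with the statement
$$y(A,j)=C(k,j)+t\,Y(A,j)+O(t^2)\qquad(k>k_j).\tag{13}$$
At $(n,L)$, equation (9) gives $y=1+O(t^2)$, as required.

At any other point with $k\ge k_j$, consider the two successor terms in (9). The point $(k+1,j)$, if present, is ahead, so (13) applies to each $y(A+i,j)$. For the term $y(A,j+1)^+$ there are three cases.

- If $(k,j+1)$ is ahead, the term is given by (13), whose right side is positive.
- If $(k,j+1)$ is a checkpoint, the term is $tC_{j+1}u_{j+1}(A)^++O(t^2)$.
- If $(k,j+1)$ is behind, or $j=L$, the term is zero.

Classifying paths by their first step shows that the two successor terms add up to $C(k,j)+tY(A,j)+O(t^2)$.

If $(k,j)$ is ahead, then $\tilde c=O(t^2)$ and (13) follows. At a checkpoint the constant $C_j$ cancels against (10), leaving
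$$y(A,j)=t\big[C_j(w(A)-b_j)+Y(A,j)\big]+O(t^2).$$
By (3) and the definition of $\rho_{jl}$, the bracket equals $C_ju_j(A)$. ∎

### 3.3. Proof of Theorem 1

Since $m(0,0)=M-1$, the gain from assigning the first offer has the sign of $y(\emptyset,0)$. By Lemma 6 and Theorem 2, for all sufficiently small $t$ this gain is positive if $\psi$ is true and negative if $\psi$ is false. It remains to name such a $t$ of polynomial length.

The numbers $\alpha$, $r$, $R$, the frequencies, and one minus their sum are Laurent polynomials in $t$. We can compute an integer $J$ of polynomial length such that $J$ times any of them has integer coefficients whose absolute values sum to at most $J^2$.

Given that the first offer is a mismatch, the expected reward of a deterministic policy is a sum of at most $M(N+1)^M$ products, each of at most $2M+1$ of these polynomials. After multiplication by $J^{2M+1}$ it has integer coefficients whose absolute values sum to at most
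$$\Gamma=M(N+1)^MJ^{4M+2}.$$
Put $t_0=1/(4\Gamma)$. The difference between the rewards of two policies either vanishes identically or has the sign of its lowest-order coefficient throughout $(0,t_0]$. The ranking of all policies is therefore the same on this interval, and so is the sign of the gain. For the same reason the frequencies remain positive with sum less than 1. Taking $t=t_0$ gives an instance of polynomial length and completes the reduction.

For membership in PSPACE, evaluate (1) depth first. The recursion has depth at most $M\le N$, and all its values have a common denominator of polynomial length. ∎

## 4. SPECIAL CASES AND FURTHER COMMENTS

### 4.1. Formulas and Tables for the Control Limit

The gain is determined by two optimal values, so computing $V_M(S)$ exactly for $M\le|S|$ is also PSPACE-hard.

The control limit of DY for $M=3$ involves a sum over the other candidates. One might hope for a general formula that sums over all subsets of candidates or all offer streams. Exponentially long sums of efficiently computable integers can be evaluated with a #P oracle, so Theorem 1 bears on such formulas too.

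**Corollary.** *Unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$, the test $f_1<\varphi$ for $M=N$ distinct candidates who may be left unassigned cannot be carried out in polynomial time, even with a #P oracle.*

One might also hope to solve an instance once, at any cost, and store the answers compactly.

**Proposition 1.** *Fix a rational $\alpha\in(0,1]$. Suppose that every instance with $M=N$ distinct candidates, who may be left unassigned, has a Boolean circuit that returns an optimal mismatch decision for each set of remaining candidates and each number of remaining offers. If the size of these circuits is polynomial in the length of the instance, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

**Proof.** Given $h$, change round 1 of Section 2.1 so that its bits spell an arbitrary formula $\psi$ of length $h$, with malformed strings read as false. Let list 1 be four copies of $(\psi,1)$, follow it by $h$ ordinary rounds, and adjust the numbers $p_j$. The proof of Theorem 2 applies unchanged at all levels $j\ge1$. Take $b_0=0$ and build the instance of Section 3 with $\delta=0$. It depends only on $h$.

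Let $A$ be a regular set at level 1 that spells $\psi$. By Lemma 6 and the argument of Section 3.3, $x_{m(k_1,1)}(S(A,1))$ is positive if $\psi$ is true and negative otherwise. The circuit for this one instance thus decides all formulas of length $h$. ∎

### 4.2. The Size of the Numbers

For fixed $M$, recursion (1) runs in polynomial time. Under strict discounting, bounding the ratio of the rewards also makes the problem easy.

**Proposition 2.** *For fixed $\alpha<1$, $r>0$ and bounded $R/r$, the problem of Theorem 1 is solvable in polynomial time.*

**Proof.** If the rarest candidate has negative cost, then (1) and (2) show that the gain is positive. Otherwise every frequency is at least $(1-\alpha)r/(\alpha(R-r))$. The frequencies sum to less than 1, so $N$, and with it $M$, is bounded. ∎

We leave open the case $\alpha=1$ with bounded $R/r$. Also, the two decisions in our instances differ in value by an exponentially small amount, so nothing here rules out efficient policies that are nearly optimal.

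Table I places the results beside those of DY.

**Table I.** The Mismatch Decision for Distinct Candidates

| Assignment of all candidates | Offers | Decision | Source |
|---|---|---|---|
| Required | $M=N$ | Assign to the rarest | DY |
| Required or optional | $M>N$ | Assign if $f_1<(1-\alpha)r/(\alpha(R-r))$ | DY |
| Optional | $M=2,3$ and $M\le N$ | Explicit control limit | DY |
| Optional, with fixed $\alpha<1$ and bounded $R/r$ | $M\le N$ | Polynomial time | Proposition 2 |
| Optional, with any fixed rational $\alpha\in(0,1]$ | $M=N-\delta$, any fixed $\delta\ge0$ | PSPACE-complete | Theorem 1 |
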